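\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{In-place permuting in $o(N\log N)$ expected time\\ using involutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array of $N$ elements is to be rearranged by swaps according to an arbitrary permutation $\pi$, which can be evaluated but not altered. The known methods that use polylogarithmic extra space make on the order of $N\log N$ evaluations, or more. We show that randomisation removes the logarithmic factor. For every $\pi$ and every fixed $\delta>0$, the task can be done in $O(\log^3N)$ bits with, in expectation, at most $(1+\delta)N$ evaluations and $O(N)$ swaps. At least $N-1$ evaluations are necessary. The method multiplies $\pi$ by explicit random involutions, after which the expected number of cycles is only $O(\log N)$.

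When all word operations are counted, variants of the method take expected time $O(N\log\log N)$ in $O(\log^3N)$ bits, and expected time $O(N)$ in $O(N^\varepsilon)$ bits for any fixed $\varepsilon>0$. We also give a deterministic algorithm that uses a constant number of words and whose time, averaged over all $N!$ permutations, is $O(N(\log\log N)^2)$. On the word RAM, this refutes the $N\log N$ average-case lower bound that Knuth conjectured in 1971.
\end{abstract}

\noindent
\textbf{keywords: }{In-place algorithm, permutation, involution, cycle leader, hashing.}

\section{Introduction}

Let $\pi$ be a permutation of $[N]=\{0,1,\ldots,N-1\}$. To \emph{apply} $\pi$ to an array is to move the element in position $x$ to position $\pi(x)$, for every $x$. With one spare bit per element this takes linear time, since we can follow the cycles of $\pi$ and mark the positions visited. Without those bits, the difficulty is to find a starting point on each cycle exactly once.

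The classical solution calls $x$ a \emph{leader} if it is the least position on its cycle, and tests every $x$ by walking forward from it. Knuth \cite{Knuth} showed that this takes $\Theta(N\log N)$ steps on average. He conjectured, without fixing a machine model, that every algorithm with a bounded number of auxiliary variables needs that many steps on average. Fich, Munro and Poblete \cite{FMP} obtained worst-case time $O(N\log N)$ in $O(\log^2N)$ bits, or in $O(\log N)$ bits if $\pi^{-1}$ is also available. They also obtained time $O(N^2/b)$ in $b+O(\log N)$ bits, which is linear only for $b=\Omega(N)$. In $O(\log N)$ bits and without the inverse, hashing gives expected time $O(N\log N)$, and Dudek, Gawrychowski and Pokorski \cite{DGP} achieve $O(N^{1+\varepsilon})$ deterministically. A heuristic that shortens the search for leaders is studied in \cite{Keller}. We know of no earlier general method that makes $o(N\log N)$ evaluations in $N^{1-\varepsilon}$ bits, even with randomisation.

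Yang, Ellis, Mamakani and Ruskey \cite{YEMR} avoid cycle leaders altogether. They write the permutation as a product of two involutions, each of which is one round of independent swaps. They find the involutions explicitly for perfect shuffles, but their factorisation of a general permutation requires its cycles to be known.

We keep the idea of factoring, but choose the involutions without looking at $\pi$. If $h$ is their product, then
\[
\pi=h^{-1}(h\pi).
\]
The factor $h^{-1}$ is easy to apply because it consists of rounds of swaps. The factor $h\pi$ is easy because it is likely to have very few cycles, whatever $\pi$ may be. For so few cycles, a small summary of the unvisited positions can supply every starting point. The cycles of $\pi$ itself are never found.

We construct $h$ in Section 2. Section 3 gives the main algorithm. For any fixed $\delta>0$ it uses $O(\log^3N)$ bits and, with probability at least $1-\delta$, evaluates $\pi$ exactly once at each position. It still spends $O(N\log N)$ time on arithmetic. In Section 4 we reduce the total expected time to $O(N)$ using $O(N^\varepsilon)$ bits, and to $O(N\log\log N)$ using $O(\log^3N)$ bits. These algorithms are always correct, and their bounds hold for every $\pi$. Section 5 treats Knuth's setting, in which $\pi$ is uniformly random. There a deterministic algorithm has average time $O(N(\log\log N)^2)$ in $O(\log N)$ bits, or $O(N)$ in $O(\log^3N)$ bits.

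Our machine is a RAM with words of $\Theta(\log N)$ bits. Arithmetic, bitwise operations, $\lfloor\log x\rfloor$, drawing a random word, evaluating $\pi$ and swapping two elements each take one step. The elements can only be swapped, so they cannot be used to store information, and $\pi^{-1}$ is not available. Random bits that are needed again must be stored, and they count towards the space. Logarithms are to base 2, products of permutations act from right to left, and $N$ is assumed to be sufficiently large.

\section{Removing cycles using involutions}

The involutions that factor an $m$-cycle in \cite{YEMR} are the reflections $b\mapsto k-b$ of $\Z_m$. We apply such reflections to the rows and columns of a square, choosing $k$ by hashing.

A \emph{$t$-hash} is a random function $f:\Z_m\to\Z_m$ whose values at any $t$ distinct arguments are independent, and for which $|\Pr[f(a)=b]-1/m|\le 1/m^2$ for all $a,b$. An example is a random polynomial of degree less than $t$ modulo a prime $p\ge m^2$, with its value reduced modulo $m$. This takes $t$ words to store and $O(t)$ steps to evaluate. We fix a prime $p$ with $4N<p\le 8N$; random sampling and trial division find one in $o(N)$ expected time.

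Identify a set $X$ of $n=m^2$ consecutive positions with $\Z_m\times\Z_m$, and define the involutions
\[
R_f(a,b)=(a,\,f(a)-b),\qquad C_f(a,b)=(f(b)-a,\,b).
\]
Let $F=C_{f_4}R_{f_3}C_{f_2}R_{f_1}$, where $f_1,\ldots,f_4$ are independent $t$-hashes. A \emph{$(t,d)$-mixer} on $X$ is a product of $d$ independent copies of $F$, extended by the identity outside $X$.

The following lemma is a version of the analysis of Feistel networks in \cite{LR,NR}, combined with error reduction by composition as in \cite{KNR}. We include a proof for the form that we need.

\begin{lemma}\label{lem:mix}
Let $t\ge2$ and $\eta=3t^2/m<1$. Suppose that a deterministic procedure evaluates a permutation of $X$ at no more than $t$ adaptively chosen points. The distributions of its output on a $(t,d)$-mixer and on a uniformly random permutation are within total variation distance $\eta^d$.
\end{lemma}

\begin{proof}
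The permutation $F$ maps $(z_1,z_0)$ to $(z_5,z_4)$, where $z_{i+1}=f_i(z_i)-z_{i-1}$ for $1\le i\le4$. Prescribe $t$ distinct inputs $(z_1,z_0)$ and $t$ distinct corresponding outputs $(z_5,z_4)$. Choose $f_1$ and $f_4$, and for each of the $t$ pairs put
\[
z_2=f_1(z_1)-z_0,\qquad z_3=f_4(z_4)-z_5 .
\]
Two inputs with the same $z_1$ have different values of $z_2$. Two inputs with different $z_1$ have the same $z_2$ with probability at most $2/m$. The same holds for the outputs, with $z_4$ and $z_3$ in place of $z_1$ and $z_2$. So, with probability at least $1-2t(t-1)/m$, the $t$ values of $z_2$ are distinct and so are the $t$ values of $z_3$.

In that case the $2t$ equations $f_2(z_2)=z_1+z_3$ and $f_3(z_3)=z_2+z_4$ all hold with probability at least $(1/m-1/m^2)^{2t}\ge(1-2t/m)n^{-t}$, and then $F$ has the prescribed values. Let $M=n(n-1)\cdots(n-t+1)$ be the number of $t$-tuples of distinct points. Since $M\ge(1-t^2/m)n^t$, the permutation $F$ maps any one such tuple to any other with probability at least $(1-\eta)/M$.

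The transition matrix of $F$ on tuples is doubly stochastic. It therefore equals $(1-\eta)J+\eta Q$, where every entry of $J$ is $1/M$ and $Q$ is doubly stochastic. As $JQ=QJ=J$, its $d$th power is $(1-\eta^d)J+\eta^dQ^d$.

We may assume that the procedure evaluates exactly $t$ distinct points. A given sequence of questions and answers then occurs precisely when one particular tuple is mapped to another. So every sequence has at least $1-\eta^d$ times the probability that it has for a uniform permutation, and the lemma follows.
\end{proof}

The mixers that we can afford to store imitate a random permutation only for short walks, so a single mixer tells us nothing about most cycle lengths. We therefore use independent mixers on smaller and smaller squares. Limited independence on geometrically shrinking levels has been used to control long walks in another problem, element distinctness \cite{CJWW}.

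Put $N_0=N$. As long as $N_i$ exceeds an absolute constant $K$, put
\[
m_i=\lfloor\sqrt{N_i}\rfloor,\qquad n_i=m_i^2,\qquad t_i=\lceil\log n_i\rceil,\qquad N_{i+1}=N_i-\lfloor n_i/2\rfloor .
\]
We take $K$ large enough that $N_i>K$ implies $(3t_i^2/m_i)^3\le1/n_i$ and $N_{i+1}\le 2N_i/3$. The process stops with $N_L\le K$, where $L=O(\log N)$. Let $X_i$ consist of the last $n_i$ positions of $[N_i]$, let the $h_i$ be independent $(t_i,3)$-mixers on the $X_i$, and define
\[
h=h_{L-1}\cdots h_1h_0,\qquad \gamma=2L+K .
\]

Recall that a permutation $\sigma$ \emph{induces} a permutation on any subset $X$. It maps $x\in X$ to the first of $\sigma(x),\sigma^2(x),\ldots$ that lies in $X$.

\begin{theorem}\label{thm:cycles}
For every permutation $\pi$ of $[N]$, the expected number of cycles of $h\pi$ is at most $\gamma=O(\log N)$.
\end{theorem}

\begin{proof}
Let $\sigma_0=\pi$ and $\sigma_{i+1}=h_i\sigma_i$, and let $c_i$ count the cycles of $\sigma_i$ that avoid $[N_i]$. Then $c_0=0$, and $h\pi=\sigma_L$ has at most $c_L+K$ cycles. It is enough to show that $\E c_{i+1}\le\E c_i+2$.

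Fix $h_0,\ldots,h_{i-1}$, and write $X,n,t$ for $X_i,n_i,t_i$. Let $Y=[N_i]\setminus[N_{i+1}]$, a subset of $X$ of size $\lfloor n/2\rfloor$. Consider a cycle of $\sigma_{i+1}$ that avoids $[N_{i+1}]$. If it also avoids $X$, then $h_i$ fixes all its points, so it is a cycle of $\sigma_i$ that avoids $[N_i]$. There are at most $c_i$ of these.

Otherwise the cycle meets $X$, and does so only in $Y$. Let $\rho$ be the permutation that $\sigma_i$ induces on $X$. Since $h_i$ permutes $X$ and fixes everything else, $\sigma_{i+1}$ induces $h_i\rho$ on $X$. Call $x\in Y$ \emph{trapped} if its first $t$ successors under $h_i\rho$ all lie in $Y$. Every cycle of this second kind contains a trapped point.

Suppose for the moment that $h_i$ is uniform, so that $h_i\rho$ is uniform too. The cycle of $x$ under $h_i\rho$ has length $\ell$ with probability $1/n$, and given this it lies in $Y$ with probability at most $2^{1-\ell}$. Summing over $\ell$ gives at most $2/n$. The only other way for $x$ to be trapped is that its first $t$ successors lie in $Y\setminus\{x\}$, which has probability
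\[
\prod_{k=1}^{t}\frac{|Y|-k}{n-k+1}\le2^{-t}\le\frac1n .
\]
Thus $x$ is trapped with probability at most $3/n$.

Since $\rho$ is fixed, whether $x$ is trapped is decided by $t$ adaptive evaluations of $h_i$. By Lemma \ref{lem:mix} and the choice of $K$, the probability for the actual mixer is at most $4/n$. The expected number of trapped points is therefore at most $4|Y|/n\le2$.
\end{proof}

\begin{lemma}\label{lem:cost}
The permutation $h$ is described by $12L$ hashes, which occupy $O(\log^3N)$ bits if they are polynomials. Its inverse can be applied with at most $12N$ swaps. Applying $h^{-1}$, or evaluating $h$ once at every position in any order, takes $O(N)$ hash evaluations, $O(N)$ other steps and $O(\log N)$ further words.
\end{lemma}

\begin{proof}
Each $h_i$ uses twelve polynomials of $O(\log N)$ words. We also store the numbers $N_i$ and $m_i$. To apply $h^{-1}$, take the $12L$ involutions in reverse order. For each involution $I$, scan its square and swap positions $x$ and $I(x)$ whenever $x<I(x)$. There are at most $12\sum_i\lfloor n_i/2\rfloor\le12N$ swaps.

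To evaluate $h$, pass the argument through $h_0,h_1,\ldots$, and stop before $h_i$ if the current value is at least $N_i$. All the remaining factors fix such a value. As $h_{i-1}\cdots h_0$ is a bijection, only $N_i$ arguments reach $h_i$, and $\sum_iN_i\le3N$.
\end{proof}

\section{Permuting with one evaluation per element}

We now apply $\sigma=h\pi$ one cycle at a time. Write $a:=:b$ for a swap. The first procedure below applies the cycle of $\sigma$ through $x$ to the array $A$, and the second applies its inverse. On a cycle of length $\ell$, each evaluates $\sigma$ once at every point and makes $\ell-1$ swaps.

\medskip
\noindent
\begin{minipage}[t]{0.42\textwidth}
\begin{tabbing}
xx \= xx \= \kill
\textsc{Rotate}$(x)$ \\
\> $y:=\sigma(x)$ \\
\> \textbf{while} $y\ne x$ \textbf{do} \\
\> \> $A[x]:=:A[y]$ \\
\> \> $y:=\sigma(y)$
\end{tabbing}
\end{minipage}
\hspace{0.6in}
\begin{minipage}[t]{0.42\textwidth}
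\begin{tabbing}
xx \= xx \= \kill
\textsc{Unrotate}$(x)$ \\
\> $y:=x$; \ $z:=\sigma(y)$ \\
\> \textbf{while} $z\ne x$ \textbf{do} \\
\> \> $A[y]:=:A[z]$ \\
\> \> $y:=z$; \ $z:=\sigma(y)$
\end{tabbing}
\end{minipage}
\medskip

After each cycle we need an unvisited position, and we must find it without evaluating $\pi$. For this we use a simple form of the $\ell_0$-sampler from data streams; see \cite{JST}. As in \cite{AGM}, we update many independent samplers together and consult each only once.

Choose $\alpha,\beta$ uniformly from $\Z_p$ and let $g(x)=(\alpha x+\beta)\bmod p$, so that the values of $g$ are uniform and pairwise independent. For each $j\ge0$ with $2^{j+1}\le p$, \emph{cell} $j$ is the set of $x\in[N]$ with $2^j\le g(x)<2^{j+1}$. A \emph{bank} stores $\alpha$, $\beta$ and, for each cell, the number and the sum of its unvisited positions. A bank occupies $O(\log^2N)$ bits, and a position is inserted or deleted in constant time. If a cell has count 1, then its sum is an unvisited position.

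\begin{lemma}\label{lem:bank}
For any fixed nonempty $U\subseteq[N]$, with probability at least $3/16$ some cell contains exactly one member of $U$.
\end{lemma}

\begin{proof}
Since $|U|/p<1/4$, there is a $j\ge0$ for which $\mu=|U|2^j/p$ lies in $(1/4,1/2]$, and then $2^{j+1}\le p$. Put $q=2^j/p$. A given $x\in U$ is the only member of $U$ in cell $j$ with probability at least $q-|U|q^2$. These events are disjoint, so one of them occurs with probability at least $\mu-\mu^2\ge3/16$.
\end{proof}

The whole algorithm is as follows, where $r=\lceil16\gamma/(3\delta)\rceil$.

\begin{tabbing}
xx \= xx \= xx \= xx \= \kill
\textsc{Permute}$(\pi,\delta)$ \\
\> \textbf{loop} \\
\> \> choose $h$ and $r$ banks independently; let $\sigma=h\pi$ \\
\> \> insert $0,1,\ldots,N-1$ into every bank \\
\> \> \textbf{for} $k:=1$ \textbf{to} $r$ \textbf{do} \\
\> \> \> \textbf{if} bank $k$ has a cell with count 1 \textbf{then} \\
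\> \> \> \> $x:=$ the sum in the first such cell; record $x$ \\
\> \> \> \> \textsc{Rotate}$(x)$, deleting each point of the cycle from every bank \\
\> \> \textbf{if} $N$ positions were deleted \textbf{then} apply $h^{-1}$ and \textbf{stop} \\
\> \> \textsc{Unrotate} each recorded $x$, and discard the records
\end{tabbing}

\noindent
One execution of the body of the loop is called an \emph{attempt}.

\begin{theorem}\label{thm:main}
Let $1/N\le\delta\le1/2$. For every $\pi$, \textsc{Permute} applies $\pi$ correctly using $O(\delta^{-1}\log^3N)$ bits. With probability at least $1-\delta$ it evaluates $\pi$ exactly once at each position and makes at most $13N$ swaps. In expectation it makes at most $(1+4\delta)N$ evaluations and $15N$ swaps, and takes $O(\delta^{-1}N\log N)$ steps.
\end{theorem}

\begin{proof}
Each recorded position was unvisited when it was chosen, so no cycle is rotated twice in an attempt. A successful attempt therefore applies $\sigma$ and then $h^{-1}$, which together give $\pi$. It evaluates $\pi$ once at each position and makes at most $N+12N$ swaps. A failed attempt restores the array. It evaluates $\pi$ at most twice at each position and makes at most $2N$ swaps.

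To bound the probability of failure, fix $h$ and imagine an unlimited supply of banks. When bank $k$ is consulted, the set $U$ of unvisited positions is determined by $\sigma$ and banks $1,\ldots,k-1$. It is thus independent of the hash function of bank $k$. If $U$ is nonempty, then by Lemma \ref{lem:bank} this bank yields a new cycle with probability at least $3/16$. Hence each cycle needs at most $16/3$ banks in expectation. Averaging over $h$ and using Theorem \ref{thm:cycles}, the expected number of banks needed is at most $16\gamma/3$. By Markov's inequality, more than $r$ are needed with probability at most $\delta$.

The attempts are independent, so the expected number of failures is at most $\delta/(1-\delta)\le2\delta$. This gives the bounds on evaluations and swaps. The banks and records occupy $O(r\log^2N)$ bits and cost $O(rN)$ steps per attempt. By Lemma \ref{lem:cost}, $h$ occupies $O(\log^3N)$ bits and costs $O(N\log N)$ steps per attempt.
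\end{proof}

An algorithm that is always correct must evaluate $\pi$ at $N-1$ positions or more, since otherwise two unseen values could be exchanged without changing its behaviour. So even the leading constant in the number of evaluations is optimal as $\delta\to0$.

\begin{corollary}
For fixed $0<\delta\le1/2$, a randomised algorithm computes the sign of any permutation of $[N]$, without error, in $O(\log^3N)$ bits and with at most $(1+4\delta)N$ evaluations in expectation.
\end{corollary}

\begin{proof}
Run \textsc{Permute} without an array, and count its swaps modulo 2.
\end{proof}

\section{Reducing the running time}

For fixed $\delta$, \textsc{Permute} spends $O(\log N)$ steps per position on evaluating polynomials and updating banks. We give two ways to reduce this work.

\subsection{Linear time with $N^\varepsilon$ bits}

We first replace the banks by a structure with constant update time. Let $c$ and $\lambda$ be positive integers, and let $s=16c\lambda^3$. A \emph{layer} is either $[N]$ itself or one of the cells defined by a single function $g$ as above. Split every layer into $s$ \emph{buckets} by a universal hash function \cite{CW}, independent of $g$, under which any two positions collide with probability at most $1/s$. We keep a count and a sum for each bucket. Every position belongs to at most two buckets.

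\begin{lemma}\label{lem:buckets}
Let $\sigma$ be a fixed permutation of $[N]$ with at most $c$ cycles. With probability at least $1-2c/\lambda$, every nonempty union of cycles of $\sigma$ meets some bucket in exactly one position.
\end{lemma}

\begin{proof}
For a cycle $C$, let $W$ be the union of the cycles of length at most $|C|$, so that $|W|\le c|C|$. We assign a layer to $C$. If $|C|\le4\lambda$, take $[N]$ and put $q=1$. Otherwise take cell $j$, where $q=2^j/p$ satisfies $\lambda<|C|q\le2\lambda$. This cell exists because $|C|/p<1/4$ and $q<1/2$.

By Chebyshev's inequality, $C$ misses its layer with probability at most $1/\lambda$. The expected number of pairs $x\in C$, $y\in W\setminus\{x\}$ that lie in a common bucket of the layer is at most
\[
c|C|^2q^2/s\le16c\lambda^2/s=1/\lambda .
\]
So, with probability at least $1-2c/\lambda$, every cycle $C$ has a bucket containing one point of $C$ and no other point of its set $W$. Given a nonempty union $U$ of cycles, let $C$ be a longest cycle in $U$. Then $C\subseteq U\subseteq W$, and the bucket of $C$ meets $U$ exactly once.
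\end{proof}

For the hashes we use Thorup's double tabulation \cite[Theorem 1, Lemma 2 and Corollary 3]{Thorup}, which builds on work of Siegel \cite{Siegel}. For each fixed $0<\varepsilon'<1$, it gives functions from $[N]$ to strings of $\lceil\log N\rceil$ bits that are evaluated in constant time from two sets of random tables of $O(N^{\varepsilon'})$ words. The first set is good with probability $1-o(1)$. For any good first set, a random second set makes the function values uniform and $N^{\Omega(1)}$-wise independent. Independent second sets may share one first set.

\begin{theorem}\label{thm:linear}
Fix $0<\varepsilon<1$ and $0<\delta\le1/2$. There is a randomised algorithm that correctly applies every $\pi$ in $O(N^\varepsilon)$ bits and $O(N)$ expected time. With probability at least $1-\delta$ it evaluates $\pi$ exactly once at each position.
\end{theorem}

\begin{proof}
We change an attempt in two ways. First, the $12L$ hashes are obtained by double tabulation, with $\varepsilon'=\varepsilon/2$ and a shared first set, and their values are reduced modulo the appropriate $m_i$. If the first set is good, then they are independent $t_i$-hashes, because $2^{\lceil\log N\rceil}\ge m_i^2$. Second, we use buckets in place of banks, with $c=\lceil3\gamma/\delta\rceil$ and $\lambda=\lceil6c/\delta\rceil$. Up to $c$ times, we search all the buckets for a count of 1 and rotate the cycle that it provides.

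An attempt can fail only if the first set of tables is not good, if $\sigma$ has more than $c$ cycles, or if the conclusion of Lemma \ref{lem:buckets} fails. By Theorem \ref{thm:cycles} and Markov's inequality, the total probability is at most $o(1)+\delta/3+\delta/3\le\delta$. There are polylogarithmically many buckets and searches, and the tables occupy $O(N^{\varepsilon/2}\log^2N)$ bits. By Lemma \ref{lem:cost} an attempt takes $O(N)$ steps.
\end{proof}

\subsection{Modification for polylogarithmic space}

When there is no room for the tables, we first shrink the problem by a factor of $\log N$. This uses the classical leader test. For a permutation $\tau$, the procedure \textsc{Test}$(i)$ computes $\tau(i),\tau^2(i),\ldots$ until it reaches a value that is at most $i$. The position $i$ is a leader exactly when that value is $i$.

\begin{theorem}\label{thm:loglog}
There is a randomised algorithm that correctly applies every $\pi$ in $O(\log^3N)$ bits and $O(N\log\log N)$ expected time.
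\end{theorem}

\begin{proof}
Put $N'=\lceil N/\log N\rceil$, $m=\lfloor\sqrt N\rfloor$, $n=m^2$ and $e=N-n$, so that $e\le2\sqrt N\le N'/2$. Let $\varphi$ be a $(5,20)$-mixer on the set $X$ of the last $n$ positions. Both $\varphi$ and $\varphi^{-1}$ are evaluated in constant time, and the distance in Lemma \ref{lem:mix} is at most $(75/m)^{20}\le n^{-5}$.

Give position $x$ the new name $\varphi(x)$. Applying $\pi$ to $A$ is then the same as applying $\tau=\varphi\pi\varphi^{-1}$ to the array $A'$, where $A'[i]$ stands for $A[\varphi^{-1}(i)]$. We do this in three steps.
\begin{enumerate}
\item For each $i\ge N'$, run \textsc{Test}$(i)$, and rotate the cycle of $\tau$ through $i$ if $i$ is a leader. This deals with exactly the cycles that avoid $[N']$.
\item For each $i<N'$, let $\ell\ge1$ be least with $\tau^\ell(i)<N'$, and perform $A'[i]:=:A'[\tau^k(i)]$ for $k=1,\ldots,\ell-1$. Now every position outside $[N']$ holds its final element. Position $i<N'$ holds the element destined for $\rho(i)$, where $\rho$ is the permutation induced by $\tau$ on $[N']$.
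\item Run \textsc{Permute}$(\rho,1/2)$ on the first $N'$ positions of $A'$.
\end{enumerate}

Evaluating $\rho$ once at every point of $[N']$ takes at most $N$ evaluations of $\tau$. An attempt in step 3 evaluates $\rho$ at most twice at each point, and its other work is $O(N'\log N')=O(N)$. So everything except the tests takes $O(N)$ expected time.

Every tested name is $\varphi(x)$ for some $x\in X$. Fix $x$, and let $x_1,\ldots,x_w$ be the longest initial part of the sequence $\pi(x),\pi^2(x),\ldots$ that lies in $X\setminus\{x\}$. These points are distinct. The next point of the sequence is $x$ or lies in $[e]$, so the test of $\varphi(x)$ cannot go beyond it. Hence the test makes one evaluation, plus one for each $1\le\ell\le w$ such that $\varphi(x_1),\ldots,\varphi(x_\ell)$ all exceed $\varphi(x)$.

Fix such an index $\ell$, and fix $v$ with $N'-e\le v<n$. Let $G$ be the event $\varphi(x)=e+v$, let $Z$ count the $k\le\ell$ with $\varphi(x_k)<e+v$, and let $\mu=\ell v/(n-1)$. If $\varphi$ were uniform on $X$, then $G$ would have probability $1/n$, and given $G$ the variable $Z$ would be hypergeometric with mean $\mu$. The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable \cite[Theorem 4]{Hoeffding}. So its fourth central moment would be at most $\mu+3\mu^2$.

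Now $Z-\mu$ is a sum of $\ell$ shifted indicators. Thus $\mathbf 1_G(Z-\mu)^4$ expands into $\ell^4\le n^4$ terms, each lying in $[-1,1]$ and depending on at most five values of $\varphi$. Passing to the mixer changes the expectation of each term by at most $2n^{-5}$. Therefore
\[
\Pr[G\text{ and }Z=0]\le\frac{\E[\mathbf 1_G(Z-\mu)^4]}{\mu^4}\le\frac{\mu+3\mu^2+2}{n\mu^4}\le\frac{6}{n\mu^2}\qquad\text{if }\mu\ge1 .
\]
For $\mu<1$ we use $\Pr[G]\le2/n$. Summing over $\ell$ gives $O(1/v)$. Summing over $v$, which lies between $N'/2$ and $n$, gives $O(\log\log N)$. There are $n$ choices of $x$, so the tests take $O(N\log\log N)$ expected time.
\end{proof}

\section{A deterministic approach for the average case}

In this section $\pi$ is uniformly random. It already has few cycles, so no involutions are needed. We run the classical test, with $\tau=\pi$, but only on a few short intervals that contain all the leaders. To locate these intervals in little space we keep power sums over blocks of doubling size, a device that Feige \cite{Feige} used to find unnamed numbers in the mirror game.

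For $0\le j<\lceil\log N\rceil$, \emph{block} $D_j$ consists of the $x\in[N]$ with $2^j\le x<2^{j+1}$. Let $B$ be the least power of 2 that is at least $\log^2N$, and put $B_j=\min(B,2^j)$. Cut $D_j$ into at most $B_j$ \emph{intervals} of length $2^j/B_j$, the last of which may be shorter. Let $V_j$ be the set of positions in $D_j$ whose cycles avoid $[2^j]$. An interval of $D_j$ is \emph{live} if it meets $V_j$. Every leader other than 0 lies in a live interval.

Let $T_x$ be the number of evaluations made by \textsc{Test}$(x)$, and write $\|T\|=(\E T^2)^{1/2}$.

\begin{lemma}\label{lem:live}
For uniformly random $\pi$, the following hold.
\begin{enumerate}
\item[(a)] For $I\subseteq D_j$ and $k\ge1$, we have $\E\binom{|V_j\cap I|}{k}\le(|I|/2^j)^k$.
\item[(b)] $\|\sum_xT_x\|=O(N\log N)$.
\item[(c)] The sum of $T_x$ over all $x$ in live intervals has expectation $O(N)$.
\end{enumerate}
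\end{lemma}

\begin{proof}
Put $a=2^j$, and let $S\subseteq I$ have size $k$. The permutation induced on $[a]\cup S$ is uniform, and $S\subseteq V_j$ exactly when it maps $S$ to itself. This has probability $1/\binom{a+k}{k}\le k!/a^k$. There are at most $|I|^k/k!$ sets $S$, which proves (a).

Until \textsc{Test}$(x)$ stops, none of $0,\ldots,x$ has appeared as a value. So each evaluation stops it with conditional probability at least $(x+1)/N$. Comparison with a geometric variable gives $\|T_x\|\le\sqrt2N/(x+1)$, and (b) follows by the triangle inequality.

For an interval $I$ of $D_j$ we get in the same way $\|\sum_{x\in I}T_x\|\le\sqrt2N/B_j$. By (a), $I$ is live with probability at most $1/B_j$. By the Cauchy--Schwarz inequality, it contributes at most $\sqrt2N/B_j^{3/2}$ to the expectation in (c). The total is at most $\sqrt2N\sum_jB_j^{-1/2}=O(N)$.
\end{proof}

We use two kinds of \emph{summary} of a subset of $D_j$. Each supports insertion and deletion of positions, and each can be decoded to name some intervals.

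A \emph{long summary} holds, for each interval, the number of members modulo 3, and it names the intervals with nonzero count. It has $O(\log^2N)$ bits and constant update time. The long summary of $V_j$ names exactly the live intervals, unless some interval contains at least three members of $V_j$. That is possible only if $B_j=B$, and by Lemma \ref{lem:live}(a) it has probability at most $B\cdot B^{-3}\le\log^{-3}N$.

For a \emph{short summary}, let $k=\lceil3\log\log N\rceil$, let $P$ be a prime with $B<P\le2B$, and let $i(x)\in\{1,\ldots,B\}$ be the number of the interval containing $x$. The summary consists of the sums of $i(x)^u$ over all members $x$, modulo $P$, for $u=0,\ldots,2k$. It has $O((\log\log N)^2)$ bits and update time $O(\log\log N)$.

Suppose the set has at most $2k<P$ members. Then the sum for $u=0$ is its size, and Newton's identities give the polynomial $\prod_x(z-i(x))$ modulo $P$. We try the interval numbers in turn and name those that are roots. This takes polylogarithmic time and, with the coefficients packed, $O(1)$ words. We decode every short summary in this way, except that we name nothing if the sum for $u=0$ exceeds $2k$. The short summary of $V_j$ names exactly the live intervals unless $|V_j|>2k$. By Lemma \ref{lem:live}(a) with $I=D_j$, this has probability at most $1/\binom{2k}{k}\le2^{-k}\le\log^{-3}N$.

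\begin{theorem}\label{thm:average}
There is a deterministic algorithm that correctly applies every $\pi$ in $O(\log N)$ bits, and whose time averaged over all $N!$ permutations is $O(N(\log\log N)^2)$. With $O(\log^3N)$ bits, the average time can be reduced to $O(N)$.
\end{theorem}

\begin{proof}
We divide the blocks into consecutive \emph{groups}. For the first claim we use short summaries, and groups of $\lceil\log N/(\log\log N)^2\rceil$ blocks. Then there are $O((\log\log N)^2)$ groups, and the summaries of one group fit in $O(1)$ words. For the second claim we use long summaries and a single group.

A \emph{search} reports the leader 0, and then treats the groups in order. A group whose first block is $D_b$ is treated as follows.
\begin{enumerate}
\item Create a summary for each block of the group, and insert all the positions of that block.
\item From each $x<2^b$, follow $\pi$ until it returns to $[2^b]$. Delete every position passed from its summary, if it has one. These walks make at most $N$ evaluations, and they visit once each position whose cycle meets $[2^b]$.
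\item Take the blocks of the group in order. Decode the summary of the block, and test every position in the named intervals. When a leader is found, report it and delete the points of its cycle from the summaries of the later blocks of the group.
\end{enumerate}
Step 2 is what allows us to forget the leaders found in earlier groups.

No position is tested twice, so the reported leaders lie on distinct cycles. We first run a search without moving any elements, adding up the lengths of the reported cycles. If the total is $N$, we repeat the search and rotate each cycle of $\pi$ as it is reported. Otherwise we run the classical algorithm, which tests every position. Either way $\pi$ is applied correctly.

Let $H$ be the event that, for some $j$, the summary of $V_j$ does not name exactly the live intervals of $D_j$. We have seen that $\Pr[H]=O(\log^{-2}N)$. Suppose that $H$ does not occur. We claim, by induction on $j$, that the summary decoded for $D_j$ is that of $V_j$. A position of $D_j\setminus V_j$ has its leader either in $[2^b]$ or in a live interval of an earlier block of the group. It has been deleted in step 2 in the first case, and in step 3 in the second. No position of $V_j$ has been deleted. This proves the claim, so the search tests exactly the live intervals and reports every leader.

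By Lemma \ref{lem:live}(c), the tests made when $H$ does not occur contribute $O(N)$ to the average time. When $H$ occurs, each position is tested at most twice. By the Cauchy--Schwarz inequality and Lemma \ref{lem:live}(b), these tests contribute
\[
O\Bigl(\Pr[H]^{1/2}\,\bigl\|\textstyle\sum_xT_x\bigr\|\Bigr)=O(N).
\]
In a search each position is inserted at most once and deleted at most once. This costs $O(N\log\log N)$ with short summaries and $O(N)$ with long ones. Decoding takes polylogarithmic time in all, and traversing the reported cycles takes $O(N)$. Finally, the walks in step 2 take $O(N)$ time per group. Both bounds follow.
\end{proof}

The opposite convention, in which position $x$ receives the element from position $\pi(x)$, is handled by using \textsc{Unrotate} in place of \textsc{Rotate}. Under either convention, a bounded number of $O(\log N)$-bit variables is enough to beat $N\log N$ on average.

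\section{Final Remarks}

The results are asymptotic. The constant $K$ of Section 2 is very large, and we have not tried to make the algorithms practical.

Several questions remain open. The algorithm of \cite{FMP} is deterministic, whereas our bounds for arbitrary $\pi$ rely on random choices. Can a deterministic algorithm with polylogarithmic space make $o(N\log N)$ evaluations in the worst case? Can the time of Theorem \ref{thm:linear} be combined with the space of Theorem \ref{thm:loglog}? By Lemma \ref{lem:buckets}, it would suffice to find a permutation $h$ as in Section 2 that has both a polylogarithmic description and constant amortised evaluation time. Finally, is linear average time possible with a constant number of words?

\end{document}
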